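# The Policy Gradient Problem for Confounded POMDPs is BQP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational cost of removing confounding from an offline policy gradient in partially observable Markov decision processes (POMDPs) with large observation spaces. The learner holds a model of the logged data that evaluates conditional probabilities, and the gradient is identified by bounded value and weight bridge functions. Without confounding, such a model yields the gradient in polynomial time by simulation. We first reduce the confounded problem to one linear equation. This gives a root-$N$ estimator that needs neither a class of bridge functions nor a bound on ill-posedness. We then show that a quantum computer evaluates the estimator in polynomial time, and that the problem is complete for quantum polynomial time (BQP). Hardness holds with an exact model, two actions, and a value that is linear in a single policy parameter. Lastly, we prove unconditionally that for constant bridge bounds the worst-case classical query complexity is $2^{\Theta(T/\epsilon)}$, where $T$ is the horizon and $\epsilon$ the accuracy.

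## 1 Introduction

Logged decisions are often made with information that never enters the log. In a confounded POMDP, the behavior policy acts on a hidden state, while a learned policy must act on observations. Bridge functions identify policy values in this model (Bennett and Kallus, 2021; Shi et al., 2022). Hong, Qi and Xu (2023) turned to computation. They identified the policy gradient through a second sequence of bridge functions and analyzed gradient ascent with general function approximation. Each of their iterations solves $T$ min-max problems, which have closed forms for kernel classes but no running-time guarantee in general.

This leaves a basic question open. Suppose that the statistical work is done and we hold an accurate model of the logs. How hard is it to turn that model into a policy gradient? Without confounding, one simply simulates the policy. We show that with confounding the task is exactly as hard as simulating a quantum computer.

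Three obstacles stand in the way. First, the bridges solve a backward chain of inverse problems on exponentially large spaces. Solving them one at a time can multiply the cost at every step, and a fitted model need not admit bridges at all. Second, a hard linear system is not yet a hard POMDP. The proxies and the action must be independent given the state, and their joint law contains far more information than the bridge equations use. None of that information may give the answer away. Lastly, the bridges must be bounded, whereas the vectors in the usual hardness proofs for linear systems are concentrated on few coordinates.

**Our main contribution:** We classify the complexity of the problem.

- We estimate the gradient from any approximate model of the logs, with error linear in the Hellinger error of the model (Theorem 2).
- We evaluate the estimator in quantum polynomial time (Theorem 3). The algorithm uses only the classical circuit of the model. It assumes no sparsity, condition number or quantum memory for the data.
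- We prove that the problem is BQP-complete (Theorem 4). A general classical polynomial-time method would therefore factor integers. On the other hand, the problem is not NP-hard unless NP $\subseteq$ BQP.
- We prove a classical lower bound of $2^{\Omega(T/\epsilon)}$ queries (Theorem 5), matching our classical algorithm.

To our knowledge, this is the first complexity classification of a proximally identified quantity.

## 2 Related work

**Confounded POMDPs.** Identification by proxies (Miao et al., 2018) was brought to POMDPs by Tennenholtz et al. (2020). Our assumption of two bridges is that of Shi et al. (2022), Kallus et al. (2021) and Lu et al. (2022), extended to derivatives. The gradient bridge equation is due to Hong et al. (2023). These estimation results are statistical and leave the cost of optimizing over general function classes aside. Fitted models suffice for evaluation in unconfounded POMDPs under coverage and revealing conditions (Zhang and Jiang, 2025). Rahman et al. (2024) sample graphically identifiable effects by composing conditional generative models. Our lower bounds show that proximal identification admits no efficient classical procedure based on querying a model of the logs.

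**Quantum linear algebra.** Harrow et al. (2009) proved that sparse matrix inversion is BQP-complete, using a clock construction. Montanaro and Shao (2024) prove completeness and exponential classical lower bounds for general functions of sparse matrices. We borrow the clock, the sign-doubling device of Janzing and Wocjan (2006), and the random labeling of Childs et al. (2003). Our algorithm uses the stacking of time steps (Berry, 2014), the state preparation of Grover and Rudolph (2002), and alternating reflections (Szegedy, 2004; Gilyén et al., 2019).

The new ingredients of the lower bounds are a realization of circuits as confounded POMDPs with easy logs, a way to flatten any quantum circuit, and a query lower bound for exactly flat circuits. In related applications, Goel et al. (2025) speed up the matrix inversion in kernel estimators of causal effects, and Jerbi et al. (2021) obtain separations in reinforcement learning by embedding discrete logarithms.

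## 3 Preliminaries and notations

The state space is arbitrary, the action set $\mathcal A$ is finite, and the horizon is $T$. Every logged variable is an $n$-bit string, and rewards encode numbers in $[-1,1]$. A baseline observation $O_0$ is drawn jointly with $S_1$. Given $S_t$, the observation $O_t\sim\mathcal E_t(\cdot\mid S_t)$ and the action $A_t\sim\pi^b_t(\cdot\mid S_t)$ are independent of each other and of the past. Then $(R_t,S_{t+1})$ is drawn given $(S_t,A_t)$. The logged trajectory $\omega=(O_0,O_1,A_1,R_1,\dots,O_T,A_T,R_T)$ has law $P$.

Let $H_t=(O_1,A_1,\dots,O_t,A_t)$. Fix a memory length $k$ and let $G_t$ consist of the last $k$ pairs in $H_{t-1}$. Thus $k=0$ gives memoryless policies and $k=T$ gives fully history-dependent ones. Write
$$W_t=(O_t,G_t),\qquad X_t=(O_0,H_{t-1},A_t),\qquad \pi_t=\pi_{\theta,t}(A_t\mid W_t).$$
The value is $\mathcal V(\pi_\theta)=\mathbb E^{\pi_\theta}[\sum_tR_t]$ for $\theta\in\Theta\subseteq\mathbb R^{d_\Theta}$. We write $\operatorname{SubOpt}$ for the gap to the best value in the class.

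**Access to the model.** A model is any law $\widehat P$ on trajectories. Its error is the Hellinger distance $\delta=\|\widehat P^{1/2}-P^{1/2}\|_2$. A *query* specifies the values of some logged variables and a prefix of at most one more. It returns the exact $\widehat P$-probability of this event. With queries one can evaluate and sample the conditional law of any variables given any others. Quantum algorithms may query in superposition, which is automatic when the model is given as a Boolean circuit.

For comparison, suppose that the behavior policy used only the observed history and gave every action positive probability. Then the laws of $O_t$ given $H_{t-1}$ and of $R_t$ given $H_t$ would not depend on the policy. Queries to $P$ would simulate $\pi_\theta$, and Monte Carlo would give its gradient in polynomial time.

**Notations.** $\mathbb E$ refers to the behavior policy. A dot denotes the derivative in one fixed coordinate of $\theta$, scaled so that $|\dot\pi_t|\le1$. For a quantity $c(a)$ indexed by actions, $\bar c=\sum_ac(a)$. The symbol $\lesssim$ hides absolute constants.

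## 4 Policy gradient identification

**Assumption 1 (Bounded bridge functions).** There are functions $b_t(a,W_t)$ and $q_t(X_t)$, differentiable in $\theta$, with $b_{T+1}=0$, such that for all $t$ and all bounded $\varphi$,
$$\mathbb E\big[b_t(A_t,W_t)-\pi_t(R_t+\bar b_{t+1})\mid S_t,G_t,A_t\big]=0,\tag{1}$$
$$\mathbb E\big[q_t(X_t)\varphi(S_t,G_t,A_t)\big]=\mathbb E^{\pi_\theta}\Big[\sum_a\varphi(S_t,G_t,a)\Big].\tag{2}$$
Moreover, $|b_t|,|\dot b_t|,|q_t|,|\dot q_t|\le B$ everywhere, for some $B\ge1$.

Equation (2) says that $q_t$ is an unbiased proxy for the latent importance ratio. For $k=T$, this is the ratio in the coverage assumption of Hong et al. (2023). The learner knows $B$ and nothing else about the bridges. We set
$$\kappa=TB^2|\mathcal A|^{3/2}.$$

We now collect all time steps in one equation. Let $\ell=1+2|\mathcal A|$. For each trajectory, define a matrix $\Lambda(\omega)$ from $\mathbb R^{2T|\mathcal A|}$ to $\mathbb R^{2T}$. It acts on $c=(c^0_t(a),c^1_t(a))_{t,a}$, with $c_{T+1}=0$, by
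$$\ell(\Lambda c)^0_t=c^0_t(A_t)-\pi_t\bar c^{\,0}_{t+1},\qquad \ell(\Lambda c)^1_t=c^1_t(A_t)-\pi_t\bar c^{\,1}_{t+1}-\dot\pi_t\bar c^{\,0}_{t+1}.$$
Its absolute row and column sums are at most one, so $\|\Lambda(\omega)\|\le1$. Put
$$y=\ell^{-1}(\pi_tR_t,\dot\pi_tR_t)_t,\qquad \mathbf b=(b_t,\dot b_t)_t,\qquad \mathbf q=\ell\,(\dot q_t,q_t)_t.$$
Let $e$ be the constant vector with $e^1_1(a)=1$ for all $a$ and all other entries zero.

Vector-valued functions of $\omega$ carry the inner product of $L^2(P)$. Let $\Pi_X$ replace each coordinate of time $t$ by its conditional expectation given $X_t$, and let $\Pi_W$ do the same given $W_t$. Both are orthogonal projections. Define $L=\Pi_X\Lambda\Pi_W$.

**Theorem 1 (Policy gradient identification).** *Under Assumption 1,*
$$L\mathbf b=\Pi_Xy,\qquad L^*\mathbf q=e,\qquad \dot{\mathcal V}(\pi_\theta)=\langle e,\mathbf b\rangle.$$

The operator $L$ may be singular or arbitrarily ill-conditioned. However, $\dot{\mathcal V}=\langle\mathbf q,L\mathbf b\rangle$, so singular values below $\sigma$ contribute at most $\sigma\|\mathbf q\|\|\mathbf b\|\lesssim\sigma\kappa$ to the gradient.

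## 5 Policy gradient estimation and optimization

**Policy gradient estimation.** For odd $m$, define the polynomials
$$\varrho_m(x)=\frac{\sin(m\arcsin x)}{mx},\qquad p_m(x)=\frac{1-\varrho_m(x)}{x}.$$
The odd polynomial $p_m$ is a classical Chebyshev regularization of $1/x$ (Engl et al., 1996). For an odd polynomial $p$, define $p(L)$ by replacing $x^{2j+1}$ with $L^*(LL^*)^j$. Our estimator is
$$\widehat g_m=\langle e,p_m(L)\,y\rangle,\tag{3}$$
where the inner product and both projections are now taken under $\widehat P$. The model need not come from any POMDP.

**Policy optimization.** The estimator is used in gradient ascent as follows.

> **Algorithm 1.** Input: $N$ trajectories, a degree $m$, a step size $\eta$, a starting point $\theta^{(0)}$ and a number of iterations $I$.
> 1. Fit a model $\widehat P$ to the trajectories.
> 2. For $i=0,\dots,I-1$, evaluate (3) at $\theta^{(i)}$ for every coordinate, using Theorem 3. Call the result $\widehat\nabla^{(i)}$ and set $\theta^{(i+1)}=\theta^{(i)}+\eta\widehat\nabla^{(i)}$.
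> 3. Output the uniform mixture $\widehat\pi$ of $\pi_{\theta^{(0)}},\dots,\pi_{\theta^{(I-1)}}$.

## 6 Theoretical results

### 6.1 Statistical error for policy gradient

**Theorem 2 (Estimation error).** *Under Assumption 1, for every model $\widehat P$ and every odd $m$,*
$$|\widehat g_m-\dot{\mathcal V}(\pi_\theta)|\lesssim\kappa\,(1/m+m\delta^2).$$
*In particular, let $\widehat P$ maximize the likelihood of $N$ independent trajectories over a finite class $\mathcal P\ni P$. For a suitable $m$, with probability at least $1-\zeta$, the error is $\lesssim\kappa\sqrt{\log(|\mathcal P|/\zeta)/N}$ simultaneously for all $\theta$ and all coordinates at which Assumption 1 holds.*

### 6.2 Running time and suboptimality

Queries and evaluations of the policy and its derivative count as unit-cost operations.

**Theorem 3 (Running time).** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 1 holds, $0<\epsilon\le1$ and $\delta\le c_0\epsilon/\kappa$. Then $\dot{\mathcal V}(\pi_\theta)$ can be estimated within $\epsilon$, with probability at least $2/3$,*

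*(a) by a quantum algorithm in time $\operatorname{poly}(n,\kappa,1/\epsilon)$;*

*(b) by a classical algorithm in time $2^{O(\kappa/\epsilon)}\operatorname{poly}(n)$.*

**Corollary 1 (Suboptimality).** *Let these hypotheses hold for all $\theta\in\mathbb R^{d_\Theta}$ and all coordinates. Suppose that $\mathcal V$ is $L_0$-smooth and that $\operatorname{SubOpt}(\pi_\theta)\le C_0\|\nabla\mathcal V(\pi_\theta)\|_2+\varepsilon_{approx}$ for all $\theta$. Then Algorithm 1 with $\eta=1/L_0$ achieves, with probability at least $1-\zeta$,*
$$\operatorname{SubOpt}(\widehat\pi)\le C_0\sqrt{4L_0T/I+d_\Theta\epsilon^2}+\varepsilon_{approx}.$$
*After the model is fitted, it takes quantum time $\operatorname{poly}(n,\kappa,1/\epsilon,d_\Theta,I,\log(1/\zeta))$.*

The second hypothesis is the usual consequence of a bounded score and a non-degenerate Fisher matrix, as assumed by Hong et al. (2023).

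### 6.3 Lower bounds

The promise problem *Gradient Sign* is defined as follows. The input consists of a circuit answering queries to $\widehat P$, circuits for $\pi_\theta$ and $\dot\pi_\theta$, and the numbers $T,k,|\mathcal A|,B,1/\epsilon$ in unary. It is promised that some POMDP satisfies the hypotheses of Theorem 3 and has $|\dot{\mathcal V}|>\epsilon$. The task is to output the sign of $\dot{\mathcal V}$. By Theorem 3, the input determines this sign.

Both lower bounds use only *coin policies*. Here $\mathcal A=\{0,1\}$, $k=0$, and $\pi_\theta$ plays $1$ with probability $\theta\in[1/4,3/4]$ at every step. The value will be linear in $\theta$, so non-concavity plays no role.

**Theorem 4 (Completeness).** *Gradient Sign is complete for promise-BQP under randomized polynomial-time reductions. It is hard for coin policies with $\widehat P=P$ and $B=7$, both when $T=1$ and when $\epsilon=1/4$. In the latter case, finding a coin policy with suboptimality below $1/12$ is also BQP-hard.*

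**Theorem 5 (Classical query complexity).** *Let $0<\epsilon\le0.1$, and let $T/\epsilon$ exceed an absolute constant. There is a family of POMDPs of horizon $T$, with $n=O(T/\epsilon)$, that satisfy Assumption 1 for coin policies with $B=7$ and have the following property. Any randomized classical algorithm that, with probability $2/3$ on each of them, estimates $\dot{\mathcal V}$ within $\epsilon$ or finds an $\epsilon$-optimal coin policy makes $2^{\Omega(T/\epsilon)}$ queries to $P$.*

Theorem 3(b) is therefore optimal up to the constant in the exponent when $B=7$ and $|\mathcal A|=2$. Two further consequences connect the lower bounds to the usual offline setting.

**Learning from samples.** In the instances of Theorem 4, append the query circuit to $O_0$. The logs can be generated classically, they range over a class with polynomial $\log|\mathcal P|$, and one trajectory reveals $P$. A classical polynomial-time learner for this class would thus give BPP $=$ BQP, whatever it does with the data. A randomized experiment would give the same gradient as a sample mean.

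**Complete proxies.** For $T=1$, give $O_0$ and $O_1$ each an extra field that independently shows $S_1$ with probability $\eta_0$ and is otherwise blank. The bridges remain valid, and both proxies become complete for the state. The identification Assumptions 1–3 of Hong et al. (2023) then hold. The model with blank fields has error $\sqrt{2\eta_0}$. Both lower bounds therefore persist under those assumptions for every positive model error.

## 7 Discussion and limitations

Under bounded bridge functions, an accurate model of the logs determines the policy gradient stably. Extracting the gradient nevertheless requires the full power of quantum computation. Unless BPP $=$ BQP, an efficient classical method must use more structure, such as a tractable class containing the bridges.

The lower bounds are worst-case statements. The upper bounds exclude the cost of fitting the model, and they need conditional probabilities in both directions of time. For $k=T$, the bound $B$ can grow exponentially with $T$, as coverage coefficients over histories do. Finally, our hard instances have ill-conditioned one-step operators. We leave open whether the horizon alone causes hardness when every one-step operator is uniformly well-conditioned.

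# Appendix

## A Proofs for policy gradient identification

**Proof of Theorem 1.** Given $(S_t,A_t)$, the triple $(O_t,R_t,O_{t+1})$ is independent of $(O_0,H_{t-1})$. Also, $G_{t+1}$ is a function of $(G_t,O_t,A_t)$. Hence (1) remains true conditionally on $(S_t,X_t)$, and
$$\mathbb E[b_t(A_t,W_t)-\pi_t(R_t+\bar b_{t+1})\mid X_t]=0.\tag{4}$$
This equation and its derivative in $\theta$ say that $L\mathbf b=\Pi_Xy$. All expectations of logged variables are finite sums, so differentiation is justified.

Let $c_t(a,W_t)$ be arbitrary functions with $c_{T+1}=0$. In (2), take for $\varphi$ the conditional mean given $(S_t,G_t,A_t)$, computed from the kernels, of $c_t(A_t,W_t)$, of $\pi_t\bar c_{t+1}$, and of $\pi_tR_t$. The same independence gives
$$\mathbb E[q_tc_t(A_t,W_t)]=\mathbb E^{\pi_\theta}[\bar c_t],\qquad \mathbb E[q_t\pi_t\bar c_{t+1}]=\mathbb E^{\pi_\theta}[\bar c_{t+1}],\qquad \mathbb E[q_t\pi_tR_t]=\mathbb E^{\pi_\theta}[R_t].$$
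The first two identities telescope to
$$\sum_t\mathbb E\big[q_t\,(c_t(A_t,W_t)-\pi_t\bar c_{t+1})\big]=\mathbb E[\bar c_1].\tag{5}$$
Take $c=b$ and use (4) and the third identity. This gives $\mathcal V=\mathbb E[\bar b_1]$, and hence $\dot{\mathcal V}=\langle e,\mathbf b\rangle$.

Finally, add (5) for $c^1$ to the derivative of (5) for a fixed $c^0$. The result is $\langle\mathbf q,\Lambda c\rangle=\langle e,c\rangle$ for all $c$ in the range of $\Pi_W$. Thus $L^*\mathbf q=e$. ∎

## B Proofs for policy gradient estimation

**Lemma 1.** *Let $V$ and $f$ be functions of $\omega$ with $|f|\le M$ and $\mathbb E_P[f\mid V]=0$. Then $\|\mathbb E_{\widehat P}[f\mid V]\|_{L^2(\widehat P)}\le2M\delta$.*

*Proof.* Fix a value of $V$. Let $x$ and $x_0$ be the restrictions of $\widehat P^{1/2}$ and $P^{1/2}$ to the trajectories with this value. Let $x_1$ be the Euclidean projection of $x$ on the span of $x_0$. Then $\sum fx_1^2=0$, $\|x_1\|\le\|x\|$ and $\|x-x_1\|\le\|x-x_0\|$. Therefore
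$$\Big|\sum fx^2\Big|=\Big|\sum f(x-x_1)(x+x_1)\Big|\le2M\|x\|\,\|x-x_0\|.$$
This value of $V$ contributes $(\sum fx^2)^2/\|x\|^2\le4M^2\|x-x_0\|^2$ to the squared norm, or nothing if $x=0$. Sum over the values. ∎

**Proof of Theorem 2.** For $x=\sin\phi$ we have $\varrho_m(x)=m^{-1}\sum_{|j|<m/2}\cos(2j\phi)$. Hence
$$0\le1-\varrho_m(x)=\frac2m\sum_j\sin^2(j\phi)\le\frac2m\sum_j|jx|\le\frac{m|x|}2.$$
On $[-1,1]$ we therefore have
$$|\varrho_m|\le1,\qquad|x\varrho_m|\le1/m,\qquad|xp_m|\le2,\qquad|p_m|\le m/2.\tag{6}$$

Work under $\widehat P$, and define the residuals $\Delta_1=\Pi_X(\Lambda\mathbf b-y)$ and $\Delta_2=\Pi_W(\Lambda^\top\mathbf q-e)$. The coordinates inside the parentheses are bounded by $2B$ and $4B$, respectively. By Theorem 1, their conditional means vanish under $P$. Lemma 1 gives
$$\|\Delta_1\|\le4B\delta\sqrt{2T},\qquad\|\Delta_2\|\le8B\delta\sqrt{2T|\mathcal A|}.$$
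Also $\|\mathbf b\|\le B\sqrt{2T|\mathcal A|}$ and $\|\mathbf q\|\le\ell B\sqrt{2T}$. Since $\Pi_Xy=L\mathbf b-\Delta_1$ and $e=L^*\mathbf q-\Delta_2$,
$$\langle e,\mathbf b\rangle-\widehat g_m=\big\langle L^*\mathbf q-\Delta_2,\ (\mathrm{Id}-p_m(L)L)\mathbf b+p_m(L)\Delta_1\big\rangle.$$
By (6) and the singular value decomposition of $L$, its absolute value is at most
$$\frac{\|\mathbf q\|\|\mathbf b\|}m+\|\Delta_2\|\|\mathbf b\|+2\|\mathbf q\|\|\Delta_1\|+\frac m2\|\Delta_1\|\|\Delta_2\|\lesssim\kappa\Big(\frac1m+\delta+m\delta^2\Big).$$
Replacing $\widehat P$ by $P$ in $\langle e,\mathbf b\rangle$ changes it by at most $|\mathcal A|B\|\widehat P-P\|_1\le2|\mathcal A|B\delta$. Since $2\delta\le1/m+m\delta^2$, the first claim follows.

For the second claim, consider a law at distance $\delta'$ from $P$. Apply Markov's inequality to the square root of its likelihood ratio. Its likelihood is at least that of $P$ with probability at most $(1-\delta'^2/2)^N$. A union bound gives $\delta^2\le\delta_N^2:=2\log(|\mathcal P|/\zeta)/N$. Take for $m$ the least odd integer at least $1/\delta_N$. ∎

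## C Proofs for running time and suboptimality

**Proof of Theorem 3.** Choose an odd $m\asymp\kappa/\epsilon$, and then $c_0$, so that the error in Theorem 2 is at most $\epsilon/2$. It remains to evaluate (3) within $\epsilon/2$. Let $\mathsf C_j$ denote the Chebyshev polynomials of the first kind.

**Part I: the quantum algorithm.** Represent a function $f$ by $\sum_\omega\widehat P(\omega)^{1/2}|\omega\rangle\otimes f(\omega)$. This preserves inner products. The second register holds a row index of $\Lambda$, a column index, or one dummy index.

Conditional expectation given $X_t$ becomes the projection onto the span of the states
$$|x\rangle\sum_{\omega'}\widehat P(\omega'\mid X_t=x)^{1/2}|\omega'\rangle,\qquad\widehat P(X_t=x)>0,$$
where $\omega'$ lists the remaining variables. Such a state is prepared from $|x\rangle|0\rangle$ one bit at a time, by rotations whose angles are computed from queries. To reflect about the span, undo the preparation, test that $\omega'=0$ and $\widehat P(X_t=x)>0$, and prepare again.

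Controlling on the time of the index gives $\mathsf R_X=2\Pi_X-\mathrm{Id}$, where $\Pi_X$ vanishes outside the row indices. Likewise we obtain $\mathsf R_W=2\Pi_W-\mathrm{Id}$, where $\Pi_W$ vanishes outside the column indices.

Let $\mathsf U$ fix the dummy index and, controlled on $\omega$, apply to the column and row indices the orthogonal matrix
$$\begin{pmatrix}(\mathrm{Id}-\Lambda^\top\Lambda)^{1/2}&-\Lambda^\top\\ \Lambda&(\mathrm{Id}-\Lambda\Lambda^\top)^{1/2}\end{pmatrix}.$$
This matrix has dimension $O(T|\mathcal A|)$ and is computable from $\omega$. Thus $\mathsf U$, $\mathsf R_X$ and $\mathsf R_W$ can be implemented to any inverse-polynomial precision in polynomial time. Moreover, $L=\Pi_X\mathsf U\Pi_W$.

Put $\mathsf Q=\mathsf U^\top\mathsf R_X\mathsf U\mathsf R_W$ and $\mathsf A_j=\Pi_W\mathsf Q^j\mathsf U^\top\Pi_X$. Then $\mathsf A_0=\mathsf A_{-1}=L^*$ and
$$\Pi_W(\mathsf Q+\mathsf Q^{-1})=2\Pi_W\mathsf U^\top\mathsf R_X\mathsf U\Pi_W=(4L^*L-2)\Pi_W.$$
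So $\mathsf A_{j+1}=(4L^*L-2)\mathsf A_j-\mathsf A_{j-1}$. This is the recurrence of the odd Chebyshev polynomials, and hence $\mathsf A_j=\mathsf C_{2j+1}(L)$.

We can prepare the states of $e/\sqrt{|\mathcal A|}$ and of $y/\sqrt{2T}$, the latter padded to unit norm on the dummy index. Since $\Pi_We=e$ and $\Pi_X=(\mathrm{Id}+\mathsf R_X)/2$, Hadamard tests estimate $\langle e,\mathsf A_jy\rangle$ to any inverse-polynomial accuracy. By (6), $p_m$ is a combination of fewer than $m$ odd Chebyshev polynomials, with coefficients at most $m$ in absolute value. Accuracy $\epsilon/(2m^2)$ for each term suffices.

**Part II: the classical algorithm.** Since $\varrho_m=\pm\mathsf C_m(x)/(mx)$, the monomial coefficients of $p_m$ have absolute sum at most $(1+\sqrt2)^m$. We estimate each $\langle e,L^*(LL^*)^jy\rangle$ by a random walk. Start from $\omega\sim\widehat P$ and a uniform index in the support of $e$, with weight $|\mathcal A|$. Then read the factors from left to right.

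- At $\Pi_X$ or $\Pi_W$, redraw $\omega$ given $X_t$ or $W_t$, where $t$ is the time of the current index.
- At $\Lambda$ or $\Lambda^\top$, move to a new index with probability equal to the absolute matrix entry, and multiply the weight by its sign. With the remaining probability, return zero.

At the end, return the weight times the current coordinate of $y(\omega)$. The output is unbiased and bounded by one. By Hoeffding's inequality, $2^{O(m)}$ walks give accuracy $\epsilon(1+\sqrt2)^{-m}/2$ for every term. ∎

**Proof of Corollary 1.** By taking medians, all $Id_\Theta$ estimates are within $\epsilon$ with probability at least $1-\zeta$. Let $\nabla^{(i)}$ be the true gradient at $\theta^{(i)}$. By smoothness, step $i$ increases the value by at least
$$\big(\|\nabla^{(i)}\|^2-\|\nabla^{(i)}-\widehat\nabla^{(i)}\|^2\big)/(2L_0).$$
The total increase is at most $2T$. The average of $\|\nabla^{(i)}\|^2$ is therefore at most $4L_0T/I+d_\Theta\epsilon^2$. Apply the second hypothesis and Jensen's inequality. ∎

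## D Proofs for lower bounds

### D.1 From circuits to confounded POMDPs

**Definition 1 (Flat circuit).** A *circuit* of depth $K\ge1$ and block size $d\in\{4,8\}$ consists of orthogonal matrices $M_1,\dots,M_K$ and vectors $u_0,v_K$, all indexed by $\{0,1\}^w$. Each $M_i$ is a direct sum of $d\times d$ blocks, up to permutations of its rows and of its columns. All entries of $u_0$ and $v_K$ have the same known absolute value. Put
$$u_i=M_iu_{i-1},\qquad v_{i-1}=M_i^\top v_i,\qquad F=2^{-w}v_K^\top u_K.$$
The circuit is *flat* if every entry of every $u_i$ and $v_i$ lies in $[-1,1]$.

A *position* is a pair $(i,x)$ with $0\le i\le K$ and $x\in\{0,1\}^w$, and $i$ is its *level*. A block of $M_i$ has $d$ input positions on level $i-1$ and $d$ output positions on level $i$. Levels $0$ and $K$ form the *boundary*. To *inspect* a position is to read the one or two blocks that contain it, together with $u_0$ and $v_K$ at their boundary positions.

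**Proposition 1.** *Given a flat circuit, let $\Phi=F/((d+1)(K+1))$, and suppose that $T|\Phi|\le12$. There is a confounded POMDP of horizon $T$ with $n=O(w+\log K)$ such that:*

*(a) Assumption 1 holds for coin policies with $B=7$, and $\mathcal V(\pi_\theta)=\theta T\Phi/12$;*

*(b) every query to $P$ can be answered exactly with $O(T)$ inspections and $\operatorname{poly}(T,w,K)$ arithmetic operations.*

*Proof.* **Part I: a signed graph.** Take two copies of the set of positions, called rows and columns, and join them as follows.

- Join row $(i,x)$ to column $(i,x)$ with weight $1$.
- For $i\ge1$, join row $(i,x)$ to the $d$ columns $(i-1,x')$ of its block in $M_i$, with weights $-M_i(x,x')$.
- Join row $(0,x)$ to column $(K,x)$ by $d$ edges of weight $0$.

The graph is $(d+1)$-regular. Draw a uniform edge, and two unbiased signs $\sigma,\sigma'$ whose correlation is its weight. Let $z$ be its row together with $\sigma$, and let $z'$ be its column together with $\sigma'$.

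For $z=(i,x,\sigma)$ put $v=\sigma v_i(x)$, and for $z'=(i,x,\sigma')$ put $u=\sigma'u_i(x)$. The recursions in Definition 1 give
$$\rho:=\mathbb E[u\mid z]=\frac{\sigma u_0(x)\mathbf 1\{i=0\}}{d+1},\qquad\alpha:=\mathbb E[v\mid z']=\frac{\sigma'v_K(x)\mathbf 1\{i=K\}}{d+1}.$$
Consequently $\mathbb E[uv]=\mathbb E[\rho v]=\mathbb E[\alpha u]=\Phi$. The functions $\rho$ and $\alpha$ are available by inspection, although $u$ and $v$ are not.

**Part II: the POMDP.** Given $(z,z')$, draw signs $U,Y$ with
$$\mathbb E[U\mid z,z']=\frac\alpha2,\qquad\mathbb E[Y\mid z,z']=\frac\rho2,\qquad\mathbb E[UY\mid z,z']=\frac{\alpha u+\rho v-uv}4.\tag{7}$$
By flatness, the absolute values of these three numbers sum to at most $0.55$, so such a law exists. Let $\mu$ be the law of $s=(z,z',U,Y)$. Then $\mathbb E_\mu U=\mathbb E_\mu Y=0$ and $\mathbb E_\mu[UY]=\Phi/4$.

Given $s$, draw independent variables $J,J'\in\{-3,3\}$ with means $2U-v$ and $2Y-u$. Using two independent fair coins, let $Z$ be either $z$ or $J$, and let $Z'$ be either $z'$ or $J'$. Extend $u$ and $v$ by $u(\pm3)=v(\pm3)=\pm3$. Then $Z$ and $Z'$ are independent given $s$, and
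$$\mathbb E[v(Z)\mid s]=U,\qquad\mathbb E[u(Z')\mid s]=Y.\tag{8}$$

Let $(s_t,Z_t,Z'_t)$, $t\le T$, be independent copies in which $s_t$ has the law $\nu=(1+U/3)\mu$. Define
$$S_t=(s_t,Z_{t+1}),\quad O_0=Z_1,\quad O_t=(Z'_t,Z_{t+1}),\quad\pi^b_t(1\mid S_t)=\frac1{2+2U_t/3},\quad R_t=A_tY_t,$$
omitting $Z_{T+1}$. This is a POMDP as in Section 3: the transition draws $s_{t+1}$ from its conditional law given $Z_{t+1}$, and draws a fresh $Z_{t+2}$. Since $\mathbb E_\nu Y=\Phi/12$, the value is $\theta T\Phi/12$.

**Part III: the bridges.** The law of $S_t$ does not depend on the policy. The reciprocal propensities of actions $1$ and $0$ are $2+\frac23U_t$ and $\frac{14}5-\frac65U_t$. By (8), equation (2) holds with
$$q_t=A_t\big(2+\tfrac23v(Z_t)\big)+(1-A_t)\big(\tfrac{14}5-\tfrac65v(Z_t)\big).$$
Put $f_T=0$, and $f_t=\mathbb E[Y_{t+1}\mid Z_{t+1}]+(T-t-1)\Phi/12$ for $t<T$. Let
$$b_t(a,O_t)=\pi_\theta(a)\big(a\,u(Z'_t)+\theta f_t\big).$$
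By (8), $\mathbb E[\bar b_{t+1}\mid S_t,A_t]=\theta f_t$, and (1) follows. Since $|u|,|v|\le3$ and $|f_t|\le2$, both bridges and their derivatives are bounded by $7$. This proves (a).

**Part IV: the logs.** The tuples $(Z_t,Z'_t,A_t,R_t)$ are independent over $t$. For any event $E$ concerning $(Z,Z')$,
$$P(E,A=1,R=\pm1)=\tfrac14\mathbb E_\mu[(1\pm Y)\mathbf 1_E],\qquad P(E,A=0,R=0)=\mathbb E_\mu[(\tfrac12+\tfrac U3)\mathbf 1_E].$$
We therefore need only the $\mu$-laws of $(Z,Z',U)$ and of $(Z,Z',Y)$. The variables $U,Y,J,J'$ are two-valued, so these laws are determined by the following moments under $\mu$.

*The pair $(z,z')$ is shown.* Its law is given by the edge weights. The means of $U$ and $Y$ are $\alpha/2$ and $\rho/2$.

*The pair $(z,J')$ is shown.* Given $z$, the means of $U$ and $Y$ are $\mathbb E[\alpha\mid z]/2$ and $\rho/2$. By (7),
$$\mathbb E[J'\mid z]=\rho-\mathbb E[u\mid z]=0,\qquad\mathbb E[UJ'\mid z]=\tfrac12v\,(\rho-\mathbb E[u\mid z])=0,\qquad\mathbb E[YJ'\mid z]=2-\tfrac12\rho^2.$$

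*The pair $(J,z')$ is shown.* Given $z'$, the means of $U$ and $Y$ are $\alpha/2$ and $\mathbb E[\rho\mid z']/2$. In the same way,
$$\mathbb E[J\mid z']=\mathbb E[YJ\mid z']=0,\qquad\mathbb E[UJ\mid z']=2-\tfrac12\alpha^2.$$

*The pair $(J,J')$ is shown.* Moments containing at most one of $J,J'$ are averages of those above. Reversing all of $\sigma,\sigma',U,Y,J,J'$ preserves the law, so $\mathbb E[UJJ']=\mathbb E[YJJ']=0$. Finally,
$$\mathbb E[JJ']=4\mathbb E[UY]-2\mathbb E[Uu]-2\mathbb E[Yv]+\mathbb E[uv]=\Phi-\Phi-\Phi+\Phi=0.$$

Thus $\Phi$ and the unknown values of $u$ and $v$ have all canceled.

It remains to sum over the values of a symbol that a query specifies partly or not at all. If the other symbol in the pair is a fully specified signed position, sum over its $O(1)$ possible partners. Otherwise the other symbol is $\pm3$ or unspecified, since a query has at most one prefix. Encode the sign as the last bit, so that the sum contains both signs of each position. The odd moments above then cancel, and the even ones depend only on the level. It suffices to count the positions on each level that have the given prefix. This proves (b). ∎

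### D.2 Proof of Theorem 4

Membership follows from Theorem 3(a). For hardness we use the universality of Toffoli and Hadamard gates (Aharonov, 2003), in the following form. It is promise-BQP-hard to decide whether a circuit $V$ of these and NOT gates, run on $|0\rangle$, accepts with probability at least $2/3$ or at most $1/3$. Pair each Hadamard gate with one on a spare qubit, so that all gates are rational.

Let $C$ apply $V$, reverse the sign of rejecting states, and apply $V^\top$. Then $|\langle0|C|0\rangle|\ge1/3$, and its sign is the answer. Write $C=C_r\cdots C_1$ on $w_0$ qubits, where $C_j$ acts on a set $I_j$ of three qubits. We turn $C$ into a flat circuit.

**Part I: random masks.** Let $h$ be an integer to be chosen. For each $j$, independently draw a uniform polynomial $f_j$ of degree less than $2h$ over $\mathbb F_{2^{w_0}}$. Let $D_j$ be the diagonal matrix with entries
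$$D_j(x)=(-1)^{\operatorname{Tr}f_j(\tilde x)},$$
where $\tilde x$ is $x$ with the bits in $I_j$ set to zero. The signs at distinct $\tilde x$ are uniform and $2h$-wise independent, and $D_j$ commutes with $C_j$.

Implement $D_j$ one monomial at a time: compute its trace reversibly, apply a sign flip, and uncompute. Every gate used is a signed permutation on at most three qubits. The ancillas are reused, so the total number of qubits is $w=\operatorname{poly}(w_0,\log h)$.

Apply, in this order,
$$C_1;\quad D_2,D_1,C_2;\quad D_3,D_2,C_3;\quad\dots;\quad D_r,D_{r-1},C_r.$$
This circuit has $K=\operatorname{poly}(r,w_0,h)$ gates. With ancillas set to zero it acts as $D_rCD_1$.

Start it from $|0\rangle$, and put $\varphi_j=C_j\cdots C_1|0\rangle$. Up to a global sign, the state after $C_j$ is $D_j\varphi_j$. While $D_{j+1}$ is being applied, the state is a signed permutation of $D_j\varphi_j$. While the next factor $D_j$ is being applied, it is a signed permutation of $D_{j+1}(D_j\varphi_j)$. So every intermediate state has the form
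$$\pm\Sigma\,(D\varphi\otimes|0\rangle),\tag{9}$$
where $D$ is one of the masks, and the signed permutation $\Sigma$ and unit vector $\varphi$ are independent of $D$. The transposed circuit has the same pattern of masks. Its intermediate states from $|0\rangle$ therefore also have the form (9).

**Part II: flatness.** Let $M_1,\dots,M_K$ be the gates conjugated by the Hadamard transform on all $w$ qubits. Each still acts on three qubits and is rational, so $d=8$. Put
$$\gamma=1/\lceil4\sqrt h\,\rceil,\qquad u_0=\gamma\mathbf 1,\qquad v_K=D_1(0)D_r(0)\,\gamma\mathbf 1.$$
Then $F=\gamma^2\langle0|C|0\rangle$.

By (9), every entry of $u_i$ or $v_i$ equals $\pm\gamma\sum_x\varepsilon(x)D(x)\varphi(x)$, with signs $\varepsilon(x)$ independent of $D$. Group the eight terms that share the same $\tilde x$. The resulting coefficients have squared norm at most $8$. By $2h$-wise independence and Khintchine's inequality, the sum has $2h$-th moment at most $(2h-1)!!\,8^h\le(8h)^h$. It therefore exceeds $4\sqrt h$ in absolute value with probability at most $2^{-h}$.

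By a union bound, the circuit is flat except with probability $2(K+1)2^{w-h}$. This is below $0.01$ for some $h$ polynomial in $r$ and $w_0$.

**Part III: conclusion.** Inspections take polynomial time. Proposition 1 thus gives a polynomial-size circuit that answers queries to $P$ exactly, and
$$\dot{\mathcal V}=\frac{T\gamma^2}{108(K+1)}\,\langle0|C|0\rangle.$$
For $T=1$ this has inverse-polynomial magnitude. For $T=108(K+1)/\gamma^2$ we have $T|\Phi|\le12$, and the gradient equals $\langle0|C|0\rangle$. In that case, any $\theta$ with suboptimality below $1/12$ lies strictly on the correct side of $1/2$. ∎

### D.3 Proof of Theorem 5

**Part I: a random flat circuit.** Let $\Gamma=\mathrm{Id}-\frac12\mathbf 1\mathbf 1^\top$, an orthogonal $4\times4$ matrix. Let $\xi^{\rm in}$ be uniform on the vectors in $\{\pm1\}^4$ with product $1$, and put $\xi^{\rm out}=\Gamma\xi^{\rm in}$. This equals $-\xi^{\rm in}$ if $\xi^{\rm in}$ is constant, and $\xi^{\rm in}$ otherwise.

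Let $\lambda$ be the law of $\xi=(\xi^{\rm in},\xi^{\rm out})\in\{\pm1\}^8$. It is invariant under $\xi\mapsto-\xi$. Two distinct inputs are uncorrelated, and so are two distinct outputs. An input and an output have correlation $\pm1/2$.

Take $w=K$ and $d=4$. For each $i$ independently, arrange the positions of levels $i-1$ and $i$ uniformly at random into blocks with four ordered inputs and four ordered outputs. Give every position an independent uniform sign $\psi$. For each block draw an independent $\xi\sim\lambda$, and let $\chi=\xi\psi$ be its coordinatewise product with the signs of the eight positions. The matrix of the block is
$$\operatorname{diag}(\chi^{\rm out})\,\Gamma\operatorname{diag}(\chi^{\rm in}),$$
which maps $\psi^{\rm in}$ to $\psi^{\rm out}$.

For an unknown $\beta\in\{\pm1\}$, let $u_0=\psi$ on level $0$ and $v_K=\beta\psi$ on level $K$. Then $u_i=\psi$ and $v_i=\beta\psi$ on every level. The circuit is flat and $F=\beta$.

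We show that finding $\beta$ with probability $2/3$ takes $2^{\Omega(K)}$ inspections, even if inspections reveal $\chi$. It suffices to consider a deterministic algorithm with $Q\le2^K/100$ inspections. It sees at most $2Q$ blocks and $16Q$ positions.

When a new block is revealed through one position, each of its other positions is uniform among those still available on its level. The chance that it has been seen before is $O(Q2^{-K})$. So, except with probability $O(Q^22^{-K})$, the incidence graph of revealed blocks and positions is a forest.

Fix a transcript whose graph is a forest. Up to a factor that does not depend on $\beta$, its probability is
$$\mathcal Z_\beta=\sum_\psi\ \prod_{\rm blocks}\lambda(\chi\psi)\prod_{\text{level }0}\mathbf 1\{\psi=u_0\}\prod_{\text{level }K}\mathbf 1\{\psi=\beta v_K\},\tag{10}$$
where the sum and products involve only revealed objects.

**Part II: decay of bias.** Consider a revealed position $x$ and a revealed block containing it. Take the branch of the forest that leaves $x$ through this block. Restrict (10) to this branch, leaving out any indicator at $x$, and hold $\psi(x)$ fixed. The result is either identically zero or proportional to $1+a\psi(x)$ with $|a|\le1$. Call $a$ the *bias* of the branch.

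**Lemma 2.** *For any values of the revealed signs, $|a|\le\sum_{x'}0.92^{\operatorname{dist}(x,x')}$. Here $x'$ ranges over the other boundary positions in the branch, and the distance counts blocks.*

*Proof.* Let $a_1,\dots,a_7$ be the biases arriving at the other seven positions of the first block. A boundary position has bias $\pm1$. An interior position has the bias of the branch through its other block, or $0$ if that block is unrevealed. Absorbing $\chi$ into the signs of these biases, we have
$$|a|=\frac{\big|\mathbb E_\lambda[\xi_0\prod_{j=1}^7(1+a_j\xi_j)]\big|}{\mathbb E_\lambda[\prod_{j=1}^7(1+a_j\xi_j)]},$$
where $\xi_0$ is the coordinate at $x$. Let $s=\sum_j|a_j|$. By induction, it suffices to show that $|a|\le0.92s$. This is immediate if $s>1.1$.

Let $s\le1.1$ and expand the products. Odd moments of $\lambda$ vanish, and the terms of degree $j$ in the biases total at most $s^j/j!$ in absolute value. Since pair correlations are at most $1/2$, the numerator is at most
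$$s/2+(\sinh s-s)\le0.72s.$$
In the denominator, only input–output pairs contribute in degree two, for a total of at most $s^2/8$. So the denominator is at least
$$1-s^2/8-(\cosh s-1-s^2/2)\ge0.785.$$
Finally, $0.72/0.785<0.92$. ∎

**Part III: comparison of the two signs.** Let $K'=\lfloor K/2\rfloor$. In $\mathcal Z_{-1}$, substitute $-\psi$ for $\psi$ on all levels above $K'$. By the symmetry of $\lambda$, the result is $\mathcal Z_{1}$ with $\chi^{\rm in}$ reversed in every revealed block of $M_{K'+1}$. Make these at most $8Q$ sign changes one at a time.

Each change concerns one edge of the forest, between a block and a position on level $K'$. The sum factors across this edge. Unless it vanishes both before and after the change, it is multiplied by $(1-aa')/(1+aa')$. Here $a$ is the bias of the branch through the block, and $|a'|\le1$ comes from the other side.

Every path from level $K'$ to the boundary crosses at least $K'$ blocks. Lemma 2 gives $|a|\le16Q\cdot0.92^{K'}$. Hence, whenever $Q^2\,0.92^{K'}$ is small,
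$$\mathcal Z_{-1}=\big(1+O(Q^2\,0.92^{K'})\big)\mathcal Z_1.$$
This holds for every forest transcript, however adaptively it was obtained. The two transcript laws are thus within total variation $O(Q^2\,0.92^{K'})$. Finding $\beta$ therefore requires $Q=2^{\Omega(K)}$.

**Part IV: conclusion.** Take $K+1=\lfloor T/(250\epsilon)\rfloor$. For large $T/\epsilon$ and $\epsilon\le0.1$, we have $T\le60(K+1)$, so Proposition 1 applies. It gives
$$\dot{\mathcal V}=\frac{\beta T}{60(K+1)},\qquad|\dot{\mathcal V}|>4\epsilon.$$
An estimate within $\epsilon$ reveals $\beta$, and so does an $\epsilon$-optimal coin policy. Each query costs $O(T)=O(K)$ inspections. The number of queries is therefore $2^{\Omega(K)}=2^{\Omega(T/\epsilon)}$. ∎
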